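# Tight Size Bounds for May/Must Game Abstractions of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the abstraction of Majumdar, Mallik, Schmuck and Soudjani, which turns a controlled Markov process into a finite 2½-player parity game using only an over- and an under-approximation of its transitions. We ask how many cells this *may/must game* needs in order to certify almost sure winning, when the partition is chosen optimally among all Borel partitions.

For a fixed planar linear system with scalar noise and a family of Büchi specifications of size $O(n)$, the answer is $\Theta(2^n/n)$, although an interval abstraction with $O(n)$ cells succeeds. For a family of $d$-dimensional Lipschitz systems with full-dimensional uniform noise, winning on a constant fraction of the safe set takes $2^{\Theta(d)}$ cells against $O(d)$. This gap survives perturbations of constant size. If the same partition must serve all states of the specification automaton, a random rotation of the circle with jitter $\sigma$ needs $\Theta(\sigma^{-1/2})$ cells against $O(1)$, and no finite partition works at $\sigma=0$.

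We also determine the worst case exactly. For any system and parity specification, suppose that $N\ge2$ cells are winning in the game whose adversary picks a concrete state. They can be split into at most $2^N-2$ cells that are winning in the may/must game, and this number is attained.

## 1. Introduction

Controller synthesis for a controlled Markov process (CMP) with an $\omega$-regular specification is commonly divided into two steps: **(I)** find states from which the specification can be enforced almost surely, and **(II)** maximize the probability of reaching them. On a continuous state space, step (I) is carried out on a finite game whose vertices include the cells of a partition.

Majumdar et al. (2021) build this game from very little information. For each cell and input they record the *may-successors*, which some state of the cell can reach, and the *must-successors*, which every state of the cell reaches with probability bounded away from zero. They need neither the probability intervals of Dutreix et al. (2022) nor the list of supports of Svoreňová et al. (2017). Their algorithm is quasi-polynomial in the number of cells, and they propose adaptive partitions as the way to reach higher dimensions.

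This paper shows how much any choice of partition can achieve. The obstacle is that a must-successor has to be common to all states of a cell. A chain of must-transitions therefore fixes a whole word of inputs in advance. If feedback is needed while the system waits for a run of favorable noise, the partition has to distinguish many such words. Our contributions are as follows.

1. For a fixed planar linear system with scalar noise and Büchi specifications of size $O(n)$, the may/must game needs $\Theta(2^n/n)$ cells to win on a set of positive measure. An interval abstraction wins on the whole safe set with $2n+3$ cells (Theorem 4.1).
2. With full-dimensional additive noise of fixed size, the gap can be exponential in the dimension and robust to perturbation (Theorem 4.2).
3. If the partition does not depend on the automaton state, the gap is unbounded in dimension one, and infinite for two-valued noise (Theorem 4.3).
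4. Without that restriction, $N\ge 2$ winning cells of either richer abstraction can be converted into at most $2^N-2$ winning cells of the may/must game. For the abstraction by supports this is optimal (Theorem 4.4).

The lower bounds allow cells of arbitrary shape, so they apply to every refinement heuristic. They count cells, and make no claim about the size of a symbolic encoding of those cells.

**Related Work.** The two transition relations were introduced for Büchi specifications by Majumdar et al. (2020). Games whose adversary chooses a concrete state were studied by Kattenbelt et al. (2010) and, for linear systems, by Svoreňová et al. (2017). Bahmani et al. (2026) treat $\omega$-regular objectives on interval models. Gracia and Lahijanian (2026) compare abstraction formats for finite-horizon probabilities. They show that set-valued abstractions converge under refinement, while interval abstractions built from reachable sets need not. Our question concerns almost sure winning on the best partition, and in our examples the interval abstraction is the small one.

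In non-probabilistic model checking, the weakness of must-transitions with a single target is well known. It motivates hyper-transitions (Shoham and Grumberg, 2004) and has been studied through completeness and expressiveness for branching-time logics (Dams and Namjoshi, 2004; Wei et al., 2011; Gazda and Willemse, 2012). These are the closest precedents for our results. We know of no earlier bounds on the optimal size of the stochastic game considered here.

Our proofs borrow three ideas. Counting the input words needed for safety is the idea behind invariance entropy (Colonius and Kawan, 2009). The upper bound in Theorem 4.1 is a marker construction, as in symbolic dynamics, based on a theorem of Mykkeltveit (1972). The recursion in Lemma 7.1 follows end component decompositions (de Alfaro, 1997) and progress measures (Jurdziński, 2000).

## 2. Stochastic Systems and Their Abstractions

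### 2.1. Controlled Markov Processes and Parity Specifications

We write $[a;b]$ for the integers from $a$ to $b$. A *CMP* has a Borel state space $\mathcal S$, a finite input set $\mathcal U$, and a stochastic kernel $T(\cdot\mid s,u)$. A *parity specification* is a Borel map from $\mathcal S$ to a finite set of integer priorities. A path satisfies it if the largest priority seen infinitely often is even.

A specification $\square K\wedge\square\lozenge B$, with safe set $K$ and target $B$, is encoded as follows. The states outside $K$ are replaced by an absorbing sink $\bot$. The safe states of $B$ get priority 2, and all other states get priority 1.

A *partition* is always a finite partition of $\mathcal S$ into nonempty Borel *cells*, on each of which the priority is constant.

### 2.2. Three 2½-Player Games

Fix a partition. At a cell $c$, Player 0 chooses an input $u$. Player 1 then chooses a nonempty set $A$ of cells from a family $\mathcal A(c,u)$, and the next cell is drawn uniformly from $A$. A cell is *winning* if Player 0 can satisfy the specification almost surely from it. The *winning region* is the union of the winning cells.

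**Definition 2.1.** We consider three choices of $\mathcal A(c,u)$.

* **The may/must game** (Majumdar et al., 2021). Relations $\overline F,\underline F$ are *admissible* if
$$\overline F(c,u)\supseteq\{c':\sup_{s\in c}T(c'\mid s,u)>0\},\qquad \underline F(c,u)\subseteq\{c':\inf_{s\in c}T(c'\mid s,u)>0\},$$
and *tight* if both inclusions are equalities. The family consists of the nonempty sets $A$ with $\underline F(c,u)\subseteq A\subseteq\overline F(c,u)$ and $|A|\le|\underline F(c,u)|+1$.
* **The interval game.** The family consists of the supports of the probability vectors $p$ satisfying $\inf_{s\in c}T(c'\mid s,u)\le p(c')\le\sup_{s\in c}T(c'\mid s,u)$ for all $c'$. We call these vectors *feasible*.
* **The pointwise game.** The family consists of the sets $A$ such that, for every $\varepsilon>0$, some $s\in c$ has $T(c'\mid s,u)>0$ for all $c'\in A$ and $T(c'\mid s,u)<\varepsilon$ for all $c'\notin A$.

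The interval game is the qualitative part of a bounded-parameter MDP abstraction. If the nonzero probabilities $T(c'\mid s,u)$ are bounded away from zero, the pointwise game offers exactly the supports realized by states of $c$, as in Svoreňová et al. (2017). Otherwise it also lets Player 1 suppress transitions of vanishing probability.

Our lower bounds hold for all admissible relations. Our upper bounds use the tight ones.

**Proposition 2.2.** *Every winning cell of the interval game is winning in the pointwise game on the same partition.*

The proof is in the appendix.

### 2.3. Strategies and Traps

In a finite 2½-player parity game, both players have deterministic memoryless strategies that are optimal from every vertex (Chatterjee et al., 2004; Zielonka, 2004). Hence a single map $\rho$ from cells to inputs wins from every winning cell. If $c$ is winning, every set in $\mathcal A(c,\rho(c))$ consists of winning cells.

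For a may/must game and any map $\rho$ from cells to inputs, write $\overline F(c)=\overline F(c,\rho(c))$ and $\underline F(c)=\underline F(c,\rho(c))$. A *trap* is a set $C$ of cells that is closed under $\underline F$ and on which $\overline F$ induces a strongly connected graph with at least one edge. We use two facts.

* **(T1)** From any cell of a trap $C$, Player 1 can stay in $C$ and almost surely visit all its cells infinitely often. It suffices to choose $\underline F(c)\cup\{c'\}$ with $c'$ uniform in $\overline F(c)\cap C$.
* **(T2)** Under any strategy of Player 1, the cells visited infinitely often almost surely form a trap. Indeed, on each visit to $c$, every cell of $\underline F(c)$ has probability bounded away from zero.

A cell containing an absorbing sink of odd priority is never winning, since Player 1 can stay in it forever.

## 3. Problem Definition

**Problem 1 (Smallest Winning Abstraction).** Given a CMP, a specification and a requirement on the winning region, find the least number of cells for which the may/must game meets the requirement.

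For parity specifications, a lower bound for Problem 1 cannot be avoided by a better game construction or a richer class of controllers. It holds for every sound method that reads only the priorities and the two relations.

**Proposition 3.1.** *Suppose that $c$ is not winning in the may/must parity game given by $\overline F,\underline F$. Then these relations are admissible for some CMP with the same states and inputs in which no policy, even with memory and randomization, wins almost surely from any state of $c$.*

The proof is in the appendix.

## 4. The Size of Winning Abstractions

### 4.1. A Planar Linear System

Consider
$$x'=2x-u,\qquad y'=w,\qquad u\in\{0,1\},\tag{1}$$
where the noise samples $w$ are independent and uniform on $[0,1]$. Let $K=\{0\le x<1\}$ and $G=\{y\le 3/4\}$. The specification asks that $K$ hold forever and that runs of $n$ consecutive visits to $G$ occur infinitely often.

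The product with its automaton has a sink and the states $(x,y,q)\in[0,1)\times[0,1]\times[0;n]$. The counter becomes $\min(q+1,n)$ if $y'\le3/4$, and $0$ otherwise. The target is $\{q=n\}$. We allow arbitrary partitions of this product, and use Lebesgue measure on each layer $q$.

**Theorem 4.1.** *For system (1) and $n\ge3$:*

*(a) The interval game wins on all safe states with $2n+3$ cells.*

*(b) Every may/must game whose winning region has positive measure has at least $2^n/n$ cells.*

*(c) Some may/must game with $O(2^n/n)$ cells wins on all safe states.*

The two coordinates do not interact. The may/must game solves the safety task for $x$ with two cells and a sink, and the recurrence task for $y$ with $n+1$ cells. The exponential cost arises only when the tasks run in parallel.

### 4.2. Full-Dimensional Noise

Let $d=2n+1$, write states as $(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, and put $g(t)=\max(-10,\min(10,10t))$. For $u\in\{-1,1\}$ define
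$$f(x,y,z,u)=\big(g(x_2),\dots,g(x_n),g(x_1);\ \ 4,g(y_1),\dots,g(y_{n-1});\ \ 10+u\,g(x_1)\big).$$
This map is 10-Lipschitz in the state for the maximum norm. Consider
$$s'=f(s,u)+e(s,u)+w,\tag{2}$$
where the samples $w$ are independent and uniform on $[-8,8]^d$, and $e$ is any Borel perturbation with $\|e\|_\infty\le1$. The state space is the invariant cube $[-30,30]^d$. The safe set is $\{z\ge1\}$ and the target is $\{y_1,\dots,y_n\ge1\}$.

**Theorem 4.2.** *For system (2), every $n\ge2$ and every such perturbation:*

*(a) The interval game wins on all safe states with $2n+2$ boxes and the sink.*

*(b) Every may/must game that wins on a fraction $\theta$ of the volume of the safe set has at least $\theta\,2^n/n$ cells.*

*(c) Some may/must game with at most $2^{2n+2}$ cells wins on all safe states.*

### 4.3. One Partition for All Automaton States

Implementations usually partition the physical state space and use that partition in every automaton state. This amounts to playing on the physical cells, with the temporal formula as the winning condition. In this subsection only, we impose this restriction.

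On the circle $\mathbb R/\mathbb Z$, consider the uncontrolled system
$$s'=s+\alpha b+\sigma v,\qquad \alpha=\tfrac{\sqrt5-1}{2}.\tag{3}$$
Here $b\in\{0,1\}$ equals 1 with probability $3/4$, $v$ is uniform on $[-1,1]$, and all samples are independent. Let $I_j=[j/8,(j+1)/8)$. The specification is $\bigwedge_{j=0}^7\square\lozenge I_j$, and every cell must lie within one of these arcs.

**Theorem 4.3.** *There is a constant $M\ge16$ such that, for system (3) with $0\le\sigma\le1/M$ and partitions of the circle:*

*(a) The interval game on $M$ equal arcs wins everywhere.*

*(b) If a may/must game has a winning cell, then $\sigma>0$ and the game has at least $(12\sigma)^{-1/2}$ cells.*

*(c) If $\sigma>0$, some may/must game with $O(\sigma^{-1/2})$ cells wins everywhere.*

### 4.4. The Exact Worst Case

When the partition may depend on the automaton state, the gap is at most exponential.

**Theorem 4.4.** *Let $N\ge2$.*

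*(a) Consider any CMP, parity specification and partition for which the pointwise game has $N$ winning cells. These cells can be split into a total of at most $2^N-2$ pieces, all of which are winning in the tight may/must game. The other cells are left unchanged.*

*(b) There is a finite CMP with $N$ inputs and two priorities, and a pointwise game for it with $N$ winning cells, such that every may/must game with the same winning region has $2^N-2$ winning cells.*

Part (a) also holds for the interval game in place of the pointwise game, as we note in its proof.

## 5. Proof of Theorems 4.1 and 4.2

**Proof outline.** We show that the input words along must-chains form a set that no forced input sequence can avoid (Step 1). Periodic sequences then give the lower bounds (Step 2). Steps 3 and 4 construct the abstractions.

**Step 1: Must-chains yield an unavoidable set of words.**

**Lemma 5.1.** *Consider a specification $\square K\wedge\square\lozenge B$. Let $E$ be a Borel set of safe states. Let $a:E\to\mathcal U^\omega$ and $h:E\to\mathbb N$ be Borel maps, with $h=0$ on $E\cap B$. Suppose that for every $s\in E$, writing $a(s)=a_0a_1\cdots$:*

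*(i) every input other than $a_0$ leads to $\bot$ with positive probability;*

*(ii) under $a_0$, the next state $s'$ almost surely satisfies $s'\in E$, $a(s')=a_1a_2\cdots$ and $h(s')\ge h(s)-1$;*

*(iii) under $a_0$, we have $h(s')\ge n$ with positive probability.*

*Then, for every may/must game with $N$ winning cells, there is a set $H\subseteq\mathcal U^n$ with $|H|\le N$ and the following property. For each $s\in E$ in the winning region, there is $t\le N$ with $a_t\cdots a_{t+n-1}\in H$.*

*Proof.* Fix a memoryless winning strategy $\rho$. Give rank 0 to the winning target cells. In round $i\ge1$, give rank $i$ to each unranked winning cell $c$ for which every set in $\mathcal A(c,\rho(c))$ contains a cell ranked earlier. Every winning cell gets a rank, because Player 1 could otherwise stay among the unranked ones. All ranks are below $N$.

Let $c$ be a winning cell outside the target. If $\underline F(c)\ne\emptyset$, Player 1 may choose $\underline F(c)$, so this set contains a cell of lower rank. Fix one and call it $\nu(c)$. If $\underline F(c)=\emptyset$, Player 1 may choose any singleton in $\overline F(c)$, so all cells of $\overline F(c)$ have lower rank. In that case, and on target cells, $\nu$ is undefined.

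Call a winning cell $c$ *long* if $\nu^{n-1}(c)$ is defined. Let $H$ consist of the words
$$\rho(c)\,\rho(\nu(c))\cdots\rho(\nu^{n-1}(c))$$
for the long cells $c$.

Let $s\in E$ lie in a winning cell $c$. By (i), $\rho(c)=a_0$. Call $s'$ a *successor* of $s$ if it satisfies the conditions in (ii) and its cell has positive probability from $s$ under $a_0$. Successors lie in winning cells. Every cell of $\underline F(c)$ contains a successor, and by (iii) some successor has $h\ge n$.

Suppose now that $h(s)\ge n$. Starting from $s_0=s$, choose consecutive successors $s_i\in\nu^i(c)$ for as long as $\nu^i(c)$ is defined. If $c$ is long, this shows that its word is a prefix of $a(s)$.

Otherwise the chain stops at some $i<n-1$. Since $h(s_i)\ge n-i>0$, the cell of $s_i$ is outside the target, so all its may-successors have lower rank. Take a successor $s'$ of $s_i$ with $h(s')\ge n$. In passing from $s$ to $s'$, we have shifted the sequence $a$ by $i+1$ positions and lowered the rank by at least $i+1$.

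From any $s\in E$ in the winning region, one step leads to a state with $h\ge n$. Repeating the preceding argument then reaches a long cell after at most $N-1$ further shifts. ∎

**Step 2: The lower bounds.**

*Proof of Theorem 4.1(b).* Let $E$ consist of all safe states, let $a(s)$ be the binary expansion of $x$ that does not end in $1^\omega$, and let $h=n-q$. The only safe input is the first digit of $x$, and it shifts the expansion. The counter rises by at most one per step and is reset with probability $1/4$. So Lemma 5.1 applies.

A winning region of positive measure contains a state whose expansion includes every finite binary word. Taking successors shows that each tail of this expansion also belongs to a state in the winning region.

Given $v\in\{0,1\}^n$, choose a tail that starts with the first $N+n$ letters of $vvv\cdots$. The lemma shows that $H$ contains a cyclic rotation of $v$. Hence $nN\ge n|H|\ge2^n$. ∎

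*Proof of Theorem 4.2(b).* Every coordinate of $e+w$ lies in $[-9,9]$. Therefore, if $|t|\ge1$, adding such a coordinate to $g(t)$ gives a number with the sign of $t$ and absolute value at least 1.

Let $E$ consist of the safe states with $|x_i|\ge1$ for all $i$. Let $a(s)$ be the periodic repetition of the signs of $x_1,\dots,x_n$, and put
$$h(s)=\max\big(\{0\}\cup\{n+1-i:y_i\le-1\}\big).$$
The input $\operatorname{sign}x_1$ keeps $z'\ge1$. Under the other input, $z'$ is a coordinate of $e+w$ and is below 1 with positive probability. With the first paragraph, this gives (i) and (ii). We have $y_1'\le-1$ with probability at least $1/8$, which gives (iii).

The winning region meets at least $\theta2^n$ open orthants of the $x$-coordinates. Take a state of the winning region with sign pattern $v$. Under the winning input, the next state is almost surely in the winning region. With positive probability it also lies in $E$ and has the rotated sign pattern: it is enough that each of the first $n$ noise coordinates has the appropriate sign and absolute value above 2.

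By Lemma 5.1, $H$ contains a rotation of $v$. Hence $nN\ge\theta2^n$. ∎

**Step 3: The interval abstractions.**

*Proof of Theorem 4.1(a).* Partition the safe states by $q$ and the first digit of $x$, and use that digit as the input. The sink has upper bound 0. From a cell with $q<n$, each of the two cells with counter 0 has upper bound $1/4$, and all other possible successors have counter $q+1$.

Every feasible vector thus gives mass at least $1/2$ to counter $q+1$. From every safe cell, the target is reached within $n$ steps with probability bounded away from zero. It is therefore visited infinitely often almost surely. ∎

*Proof of Theorem 4.2(a) and (c).* Let $q(s)$ be the length of the longest prefix of $y$ whose entries are all at least 1. Partition the safe set by $q$ and by whether $x_1\ge0$. These cells are boxes. Use $u=1$ if $x_1\ge0$ and $u=-1$ otherwise. Then $u\,g(x_1)\ge0$, so $z'\ge1$.

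With probability at least $5/8$ we have $y_1'\ge1$, and then $q(s')\ge\min(q(s)+1,n)$. Otherwise $q(s')=0$. The two cells with $q=0$ have upper bounds at most $3/8$. So, when $q<n$, every feasible vector gives mass at least $1/4$ to larger values of $q$. This proves (a) as before.

Part (c) follows from (a), Proposition 2.2 and Theorem 4.4(a). ∎

**Step 4: The matching may/must abstraction.**

Mykkeltveit (1972) proved that the binary de Bruijn graph on $\{0,1\}^m$ can be made acyclic by deleting a set $D$ of vertices whose size is the number of cyclic rotation classes. Thus $|D|=O(2^m/m)$, and any $2^m+1$ consecutive length-$m$ windows of a binary sequence include a word of $D$.

*Proof of Theorem 4.1(c).* Put $m=\lfloor n/3\rfloor$ and let $x_1x_2\cdots$ denote the digits of $x$. Call a safe state *marked* if $q\ge m$, or if $q<m$ and
$$x_{m-i+1}\cdots x_{2m-i}\in D\quad\text{for some }i\in[0;q].$$
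Let $\tau(x)\le2^m$ be the least $t\ge0$ with $x_{m+t+1}\cdots x_{2m+t}\in D$. Unmarked states lie outside the target and have $\tau\ge1$.

Partition the marked states by $(q,x_1\cdots x_{n-q+1})$ and the unmarked states by $(\tau,x_1)$. For $q<m$, the windows in the definition of marking lie within the first $n-q+1$ digits. The number of cells, including the sink, is therefore at most
$$\sum_{q<m}(q+1)|D|\,2^{n-q+1-m}+\sum_{q=m}^n2^{n-q+1}+2^{m+1}+1=O(2^n/n).$$

Use the input $x_1$, so that the sink is never a may-successor. Each may-successor of an unmarked cell is marked or has smaller $\tau$. The play thus enters a marked cell within $2^m$ steps.

Consider a marked state with $q<n$. With probability $3/4$ its counter increases. The new state is then marked, since either $q+1\ge m$ or the window with index $i$ becomes the window with index $i+1$. Its cell is $(q+1,x_2\cdots x_{n-q+1})$, which depends only on the old cell and is therefore a must-successor.

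So every marked cell has a must-chain of length at most $n$ to the target. The target is visited infinitely often almost surely. ∎

## 6. Proof of Theorem 4.3

Write $\|t\|$ for the distance from $t$ to the nearest integer.

**Step 1: The interval abstraction.** Choose $L\ge1$ such that every point of the circle is within $1/32$ of some $j\alpha$ with $j\in[0;L]$. Put $M=128L$.

From a cell $c$, steps with $b=0$ can reach only $c$ and its two neighbors, and steps with $b=1$ cannot reach these three cells. Their upper bounds sum to at most $3/4$. Every feasible support therefore contains a cell reached with $b=1$. The midpoint of such a cell is within $2/M$ of the midpoint of $c$ plus $\alpha$.

Along $L$ consecutive such steps, the accumulated error is at most $1/64$. Since $1/32+1/64<1/16$, these steps visit all eight arcs. This happens with probability bounded away from zero in every block of $L$ steps, which proves (a).

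**Step 2: A winning game contains a cycle of must-transitions.** Call a cell *regular* if $\sigma=0$ or if it has positive measure. Every cell reached with positive probability is regular. The specification is independent of prefixes, so may-successors of winning cells are winning. Hence some winning cell is regular.

Every regular cell $c$ belongs to $\overline F(c)$. For $\sigma=0$, take $b=0$. For $\sigma>0$, some arc of length $\sigma$ meets $c$ in positive measure, and a point of that intersection returns to $c$ with positive probability.

In the graph of $\underline F$, take a bottom strongly connected component $C$ reachable from a regular winning cell. Its cells are regular and winning, so $C$ is a trap, even if it is a singleton. By (T1) it meets all eight arcs. Hence there is a closed walk $c_0,\dots,c_Q=c_0$ of must-transitions that starts in $I_0$, passes through $I_4$, and has length $Q\le2|C|$.

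**Step 3: The cycle approximates $\alpha$.** Extend the walk periodically. Its edges are must-transitions, so we can successively choose states $s_t\in c_t$ with
$$s_{t+1}=s_t+\alpha b_t+e_t\pmod 1,\qquad b_t\in\{0,1\},\quad|e_t|\le\sigma.$$
The states $s_t$ and $s_{t+Q}$ always lie in the same arc. If $b_t\ne b_{t+Q}$, we would get $\|\alpha\|\le1/4+2\sigma\le3/8$, which is false. So $(b_t)$ has period $Q$. Let $k=\sum_{t<Q}b_t\le Q$.

If $Q\sigma\ge1/4$, then $\sigma>0$ and $Q\ge1/(4\sigma)\ge\sigma^{-1/2}$, which gives (b). Assume $Q\sigma<1/4$. Then $k\ge1$, because $I_0$ and $I_4$ are at distance $3/8$.

Regard each $s_{jQ}$ as a real number in $[0,1/8)$. There are integers $P_j$ such that
$$s_{(j+1)Q}-s_{jQ}=k\alpha-P_j+E_j,\qquad|E_j|\le Q\sigma.$$
Since $|k\alpha-P_j|<3/8$, all the $P_j$ equal the integer $P$ nearest to $k\alpha$. The left side has bounded partial sums, so averaging over $j$ gives $|k\alpha-P|\le Q\sigma$.

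On the other hand, $\alpha$ and $\alpha-\sqrt5$ are the irrational roots of $t^2+t-1$. Hence
$$1\le|P^2+Pk-k^2|=|P-k\alpha|\,|P-k\alpha+k\sqrt5|\le3k\,|P-k\alpha|\le3Q^2\sigma.$$
Thus $\sigma>0$ and $|C|\ge Q/2\ge(12\sigma)^{-1/2}$. This proves (b).

**Step 4: The matching abstraction.** Let $Q$ be the least Fibonacci number that is at least $\max(8,\sqrt{2/\sigma})$, and let $P$ be its predecessor. Then $Q=O(\sigma^{-1/2})$, $P$ and $Q$ are coprime, and $|\alpha-P/Q|<Q^{-2}\le\sigma/2$. Use $8Q$ equal arcs.

From a state $s$, the next state has density at least $3/(8\sigma)$ on the interval of radius $\sigma/2$ around $s+P/Q$. For $s\in c$, this interval meets the cell $c+P/Q$ in length at least $\min(\sigma/2,1/(8Q))$. So $c+P/Q$ is a must-successor of $c$.

Every trap is therefore invariant under rotation by $1/Q$, and meets all eight arcs. Part (c) follows from (T2). ∎

## 7. Proof of Theorem 4.4

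**Proof outline.** We order the winning cells so that every odd cycle is left by a transition to an earlier cell (Steps 1 and 2). Each state then needs at most one must-successor, and a single pass through the order constructs the pieces (Step 3). Step 4 gives the extremal example.

**Step 1: Moves.** Let $V$ be the set of winning cells and $\rho$ a memoryless winning strategy. For $s\in c\in V$, put
$$O(s)=\{c':T(c'\mid s,\rho(c))>0\},\qquad L(s)=\{c':T(c'\mid s,\rho(c))\ge\varepsilon\}.$$
There are finitely many cells and sets of cells. We can therefore fix $\varepsilon>0$ so small that $L(s)$ is always nonempty and every set between $L(s)$ and $O(s)$ is offered by the pointwise game. By the proof of Proposition 2.2, the interval game also offers these sets, so everything below applies to either game. In particular, $O(s)\subseteq V$.

A *move* is a triple $(c,L(s),c')$ with $s\in c\in V$ and $c'\in O(s)$. Its *edge* is $(c,c')$. A *circuit* is a nonempty set of moves whose edges form a strongly connected graph. It is *odd* if the largest priority on its vertex set is odd. The moves have two properties.

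* **(M1)** If $(c,L,c')$ is a move and $c''\in L$, then $(c,L,c'')$ is a move.
* **(M2)** Every odd circuit, with vertex set $C$, contains a move $(c,L,c')$ with $L\not\subseteq C$.

The first is immediate. If the second failed, Player 1 could choose $L\cup\{c'\}$ for a random move of the circuit at the current cell. The play would stay in $C$ and almost surely visit all of it infinitely often, defeating $\rho$.

**Step 2: Ordering the cells.**

**Lemma 7.1.** *Let a set of moves on a finite set $V$ with priorities satisfy (M1) and (M2). Then $V$ has a linear order in which every odd circuit, with vertex set $C$, contains a move $(c,L,c')$ with $\min L<\min C$.*

*Proof.* We use induction on $|V|$. If there is no odd circuit, any order works. By (M2), this covers $|V|=1$.

Say that a move is *inside* $J\subseteq V$ if $\{c,c'\}\cup L\subseteq J$. We choose a nonempty proper subset $J$ such that every odd circuit either has no vertex in $J$ or has all its moves inside $J$.

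* If the graph of all edges on $V$ is not strongly connected, take a nonempty proper subset with no outgoing edge. It has the required property by (M1).
* If that graph is strongly connected, all the moves together form a circuit with vertex set $V$. By (M2), its largest priority is even. Let $J$ consist of one vertex with that priority. No odd circuit contains this vertex.

The moves inside $J$ satisfy (M1) and (M2), and so do the moves inside $V\setminus J$. Order both sets by induction and put $J$ first.

If all moves of an odd circuit are inside one of the two sets, the induction hypothesis applies. Otherwise its vertex set $C$ avoids $J$, and one of its moves has $L\cap J\neq\emptyset$. For that move, $\min L<\min C$. ∎

**Step 3: Splitting the cells.** Let the order be $c_1<\dots<c_N$. Call $s\in c_k$ *descending* if $\min L(s)$ precedes both $c_k$ and some cell of $V$ with odd priority.

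We split the cells in increasing order, keeping the number of pieces of $c_k$ at most $2^{k-1}$. The non-descending states of $c_k$ form one piece. If $s\in c_k$ is descending, the cell $\min L(s)$ has already been split, and one of its pieces $p$ satisfies $T(p\mid s,\rho(c_k))\ge\varepsilon2^{-N}$. Take the first such $p$ in a fixed enumeration and put $s$ into a piece named $(c_k,p)$. Discard empty pieces.

All pieces are Borel, and $c_k$ has at most $1+\sum_{j<k}2^{j-1}=2^{k-1}$ of them. For the last cell, one of these possibilities does not occur:

* If $c_N$ has odd priority, all its states are descending, because $L(s)=\{c_N\}$ would contradict (M2).
* If $c_N$ has even priority, no descending state has $\min L(s)=c_{N-1}$.

The total is therefore at most $2^N-2$.

Let each piece inherit its input from $\rho$. In the tight may/must game, plays that start in a piece stay among the pieces, and $p$ is a must-successor of $(c_k,p)$.

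Suppose that some trap of pieces has odd largest priority. For each of its may-edges, choose a state $s$ witnessing that edge. The corresponding moves form an odd circuit, whose vertex set $C$ consists of the cells containing the pieces of the trap.

By Lemma 7.1, some witness has $\min L(s)<\min C$. The set $C$ contains the cell of $s$ and a cell of odd priority, so $s$ is descending. Its piece then has a must-successor within the cell $\min L(s)\notin C$. This contradicts the closure of the trap under $\underline F$. By (T2), every piece is winning, which proves (a).

**Step 4: The extremal example.** The states are a sink $\bot$ and the $2^N-2$ nonempty sets $a\subseteq[1;N]$ other than $\{N\}$. The *color* of $a$ is $\max a$. The inputs are $[1;N]$, and any input other than the color leads to $\bot$.

Under the correct input, singletons stay where they are. A set with $|a|\ge2$ moves with probability $1/2$ to each of
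$$a^-=a\setminus\{\max a\}\qquad\text{and}\qquad a^+=a\cup\{N\}.$$
The sink and the sets containing $N$ have priority 3. The other states have priority 2.

Let $c_k$ be the set of states of color $k$, and let the sink form its own cell. At $(c_k,k)$, the pointwise game offers the pairs $\{c_j,c_N\}$ with $j<k$, and also $\{c_k\}$ if $k<N$.

Consider a play that visits $c_N$ infinitely often, and let $k$ be the least index visited infinitely often. Player 1 chooses a pair at $c_k$ infinitely often: this is forced if $k=N$, and is the only way to leave $c_k$ if $k<N$. Each such choice leads to a smaller index with probability $1/2$. These plays therefore have probability zero, and all $N$ cells are winning.

Now take any may/must game that wins on all states except $\bot$. Each winning cell has a single color, since its input must be safe for all its states. Write $[a]$ for the cell of $a$, and let $|a|\ge2$.

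The set $\{[a],[a^+]\}$ is strongly connected under $\overline F$. If $N\in a$, it is a single cell with a self-loop. Otherwise $a$ can move to $a^+$ and back. Its largest priority is 3, so by (T1) it is not closed under $\underline F$.

If $N\notin a$, the state $a^+$ can move only to $a$ or $a^+$, so no must-transition leaves the set from $[a^+]$. In both cases, therefore, a must-transition leaves it from $[a]$. The state $a$ can move only to $a^+$ or $a^-$, so
$$[a^-]\in\underline F([a]).$$
Every $b\in[a]$ can thus move into $[a^-]$, whose color is smaller than that of $b$. Hence $|b|\ge2$ and $[b^-]=[a^-]$.

In particular, a singleton shares its cell with no larger set. By the colors, it is alone in its cell. Induction on $|a|$ now shows that every state is alone in its cell, which proves (b). ∎

## 8. Conclusions

We determined how large the may/must game must be when its partition is chosen optimally. For parity specifications it can reproduce every almost sure guarantee of the interval and pointwise games, but it can need exponentially more cells. This already happens for a planar linear system, and it happens robustly with full-dimensional noise in growing dimension. By Proposition 3.1, avoiding the cost requires recording more than the two relations, for example upper bounds on probabilities or sets of possible must-successors.

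Our examples leave one natural class open. We do not know whether a superpolynomial gap over all Borel partitions occurs for linear systems with full-dimensional convex noise whose size is fixed relative to the state space.

## Appendix: Remaining Proofs

*Proof of Proposition 2.2.* It suffices to show that each set $A$ offered by the pointwise game at $(c,u)$ is also offered by the interval game. Let $\ell$ and $m$ be the vectors of lower and upper bounds. By the definition of $A$, we have $\ell=0$ outside $A$, $m>0$ on $A$, and $\sum_A\ell\le1\le\sum_Am$.

If $\sum_A\ell=1$, every state of $c$ has distribution $\ell$ on the cells, and its support is $A$. Otherwise choose $t\in(0,1]$ such that $(1-t)\ell+tm$ sums to 1 on $A$. Extended by zero outside $A$, this is a feasible vector with support $A$. ∎

*Proof of Proposition 3.1.* Player 0 has an optimal strategy and $c$ is not winning, so the value of the game at $c$ is below 1. Let $A(c',u)$ be the choices of an optimal deterministic memoryless strategy of Player 1.

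Pick one representative state in each cell. From any state of $c'$, under input $u$, let the new CMP move uniformly to the representatives of the cells in $A(c',u)$. Since $\underline F(c',u)\subseteq A(c',u)\subseteq\overline F(c',u)$, the two relations are admissible for it.

Given the initial state, the sequence of cells determines the sequence of states. Every policy therefore induces a strategy of Player 0 with the same satisfaction probability against the chosen strategy of Player 1. This probability is at most the value at $c$, which is below 1. ∎
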